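# Minimax Rates for Rich-Observation RL with Continuous Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) from rich observations of a continuous latent state. The latent dynamics are Lipschitz, and the decoder from observations to latent states is an unknown member of a finite class $\Phi$. Song et al. (2024) proved that this problem is learnable, but with a larger exponent of $1/\varepsilon$ than when states are observed, and left the optimal rate open.

We determine this rate up to logarithmic factors. With state dimension $d_S$, action dimension $d_A$ and horizon $H$,
$$\tilde O\big((H/\varepsilon)^{d_S+d_A+2}+(H/\varepsilon)^{d_A+2}\log|\Phi|\big)$$
episodes suffice to find an $\varepsilon$-optimal policy. For fixed $H\ge3$, both terms are necessary. Our algorithm lets every candidate decoder build pointwise uncertainty measures from neighborhood counts in its own representation space, and uses them to test value predictions. Its regret is minimax optimal up to logarithms and one factor of $H$.

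## 1 Introduction

Many control systems have a few continuous degrees of freedom but are perceived through high-dimensional signals such as images. The learner needs a representation in order to explore, and needs exploratory data in order to learn the representation.

Song et al. (2024) formalized this situation as the RichCLD model. Let $d=d_S+d_A$. When the latent state is observed, the optimal sample complexity scales as $\varepsilon^{-(d+2)}$ (Sinclair et al., 2023). With an unknown decoder, the best bound we know of is that of Song et al., which scales as $\varepsilon^{-(2d+d_A+2)}\log|\Phi|$. This leaves the following question:

*How many additional episodes does it cost not to know the representation of a continuous state?*

We show that the cost is an additive term whose exponent does not involve the state dimension. For example, when $d_S=d_A=2$ the bound improves from $\varepsilon^{-12}\log|\Phi|$ to $\varepsilon^{-6}+\varepsilon^{-4}\log|\Phi|$.

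Our starting point is an idea that Bose, Du and Fazel (2024) introduced for offline transfer: the uncertainty of a nonlinear representation at a point can be measured by counting the samples near that point in representation space. Our contributions are as follows.

1. We turn neighborhood counts into a sequential test of Bellman consistency. The test controls errors at the price of the entropy of *state* value functions and policies, $\nu^{-d_S}+\log|\Phi|$ at resolution $\nu$. It avoids the entropy $\nu^{-d}$ of $Q$-functions (cf. Theorem 1).
2. We show that all state occupancy measures are dominated, up to mass $\eta$, by a single measure of mass $O(\eta^{-d_A})$. The constant does not depend on the horizon (cf. Lemma 2).
3. We combine these results into regret and sample complexity bounds (cf. Theorem 2 and Corollary 1).
4. We prove a matching lower bound for each of the two terms (cf. Theorem 3).

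### 1.1 Related Work

**Continuous Latent Dynamics:** The closest work is Song et al. (2024). They analyze GOLF (Jin et al., 2021) with the robust regression of Amortila et al. (2024), using an approximate form of the coverability of Xie et al. (2023). We keep global optimism and approximate coverability. We replace the regression step, and we bound coverability by chaining over actions, recursively in the horizon. Like GOLF, our algorithm is not computationally efficient. Song et al. also give an oracle-efficient algorithm with a larger exponent.

**Lipschitz Bandits and MDPs:** For observed states, the exponent $d+2$ appears in Lu et al. (2010), Slivkins (2014) and Sinclair et al. (2023). The first part of our lower bound is the standard construction from this literature. Krishnamurthy et al. (2019) treat continuous actions with an abstract policy class in contextual bandits, where the learner has no influence on the states it sees.

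**Pointwise Uncertainty:** Bose et al. (2024) balance the radius of a neighborhood against its occupancy, take the worst case over the feature class, and use the result as a pessimistic penalty. We borrow the neighborhoods and this balance, but none of their theorems. We keep a separate count for each decoder and use it to set the stake of a bet, in the tradition of Ville (1939) and Shafer (2021). Working with policy–value pairs goes back to Jiang et al. (2017).

## 2 Preliminaries

We consider an episodic MDP with observation space $\mathcal X$, action space $\mathcal A$, horizon $H$ and a fixed initial observation $x_1$. The $\sigma$-field of $\mathcal X$ is countably generated, and all maps are measurable. Rewards $r_h(x,a)\in[0,1]$ are observed and need not be known in advance. As in Song et al., $\sum_h r_h\le1$ almost surely under every policy. We write $J(\pi)$ for the expected total reward, $J^*=\sup_\pi J(\pi)$, and $\mu_h^\pi$ for the law of $x_h$ under $\pi$.

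**Definition 2.1** (RichCLD; Song et al., 2024). Let $(\mathcal S,D_S)$ and $(\mathcal A,D_A)$ be metric spaces. At step $h$, a latent state $s_h\in\mathcal S$ emits an observation $x_h$ from which it can be decoded: $s_h=\phi_h^*(x_h)$. The reward and the law of $s_{h+1}$ depend only on $(s_h,a_h)$. Both are 1-Lipschitz for $D_S+D_A$, the latter in total variation.

Let $P_h(s,a)$ be the law of $x_{h+1}$ given $(s_h,a_h)=(s,a)$. Emission cannot increase total variation, so $P_h$ is also 1-Lipschitz. Hence for every $W:\mathcal X\to[0,1]$,
$$Q_h^W(x,a)=r_h(x,a)+\mathbb E[W(x_{h+1})\mid x_h=x,a_h=a]$$
is a 2-Lipschitz function of $(\phi_h^*(x),a)$. We also write it as $Q_h^W(s,a)$.

**Assumption 1** (Realizability). The learner knows a finite class $\Phi$ of maps $\mathcal X\to\mathcal S$ that contains every $\phi_h^*$.

**Assumption 2** (Dimension). There is $\kappa\ge1$ such that, for each $\nu\in(0,1]$, the spaces $\mathcal S$ and $\mathcal A$ have partitions $\mathcal S_\nu$ and $\mathcal A_\nu$ into cells of diameter at most $\nu$, with $|\mathcal S_\nu|\le\kappa\nu^{-d_S}$ and $|\mathcal A_\nu|\le\kappa\nu^{-d_A}$.

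The covering assumption of Song et al. gives $\kappa=2^d$. We fix one representative in each cell. The notation $\lesssim$ hides constants that depend only on $(\kappa,d_S,d_A)$.

**Definition 2.2** (Regret). A learner that plays $\pi^1,\dots,\pi^T$ has regret $\mathrm{Reg}(T)=\sum_{k=1}^T(J^*-J(\pi^k))$.

We write $z_h^k=(x_h^k,a_h^k)$ and $r_h^k$ for the data of episode $k$, and set $\ell=\log(eT)$.

## 3 Representation Learning by Testing

Fix a resolution $\nu\in\{1,\frac12,\frac14,\dots\}$ and a confidence level $\delta\in(0,1)$. The results of this section hold for any adaptive way of choosing actions.

### 3.1 Policy–Value Hypotheses

Let $\mathcal G$ consist of the pairs $(V,\pi)$ with the following properties:

- $V$ takes values in $\{0,\nu,2\nu,\dots,1\}$.
- $\pi$ takes values among the representatives of $\mathcal A_\nu$.
- For some $\phi\in\Phi$, both depend on $x$ only through the cell of $\mathcal S_\nu$ containing $\phi(x)$.

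Then $|\mathcal G|\le G:=|\Phi|\big((1+1/\nu)|\mathcal A_\nu|\big)^{|\mathcal S_\nu|}$. We set
$$\Lambda=\log(6HTG^2/\delta),\qquad B=|\mathcal S_\nu||\mathcal A_\nu|,\qquad \iota=4\log(3BT).$$
A *hypothesis* is a sequence $g=(V_h,\pi_h)_{h\le H}\in\mathcal G^H$, with $V_{H+1}=0$. Its residual is
$$e_h^g(x)=V_h(x)-Q_h^{V_{h+1}}(x,\pi_h(x)).$$

### 3.2 Pointwise Uncertainty under Each Decoder

**Neighborhood Counts:** Let $\mathcal N_{k,h}^\phi(x,a)$ be the set of episodes $i<k$ for which $(\phi(x_h^i),a_h^i)$ lies in the same cell of $\mathcal S_\nu\times\mathcal A_\nu$ as $(\phi(x),a)$. If this set has $n$ elements, define a width and an upper estimate by
$$w_{k,h}^\phi(x,a)=\sqrt{\frac\iota n},\qquad U_{k,h}^{\phi,W}(x,a)=\frac1n\sum_{i\in\mathcal N_{k,h}^\phi(x,a)}\big(r_h^i+W(x_{h+1}^i)\big)+\underbrace{4\nu}_{\text{bias}}+\underbrace{w_{k,h}^\phi(x,a)}_{\text{noise}}.$$
Both are $+\infty$ if $n=0$. We write $w_h^k=w_{k,h}^{\phi_h^*}(z_h^k)$ for the width at the visited point under the true decoder.

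These widths are too narrow for a union bound over all value functions, so the estimates may sometimes fail. The next lemma bounds the total size of the failures, at a confidence that does permit the union bound.

**Lemma 1.** Fix $h$ and $W:\mathcal X\to[0,1]$. With probability at least $1-2e^{-\Lambda}$, there are $o_1,\dots,o_T\ge0$ such that $\sum_i o_i^2\le4\Lambda\ell$ and, for all $i$,
$$Q_h^W(z_h^i)-o_i\ \le\ U_{i,h}^{\phi_h^*,W}(z_h^i)\ \le\ Q_h^W(z_h^i)+8\nu+2w_h^i+o_i.$$

The learner does not know which decoder enjoys this guarantee. It therefore lets every decoder bet against a hypothesis whenever the hypothesis claims more than that decoder's upper estimate.

---
**Algorithm 1: Neighborhood Test**

**Input:** episodes $1,\dots,k-1$ and a hypothesis $g=(V_h,\pi_h)_h$.

1. For every $h\in[H]$, $\phi\in\Phi$ and $i<k$, compute a claim, a stake and an outcome:
$$c_i=V_h(x_h^i)-2D_A(a_h^i,\pi_h(x_h^i))-7\nu,\qquad b_i=\big(c_i-U_{i,h}^{\phi,V_{h+1}}(z_h^i)\big)_+,\qquad y_i=r_h^i+V_{h+1}(x_{h+1}^i).$$
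2. Accept $g$ if, for every $h$ and $\phi$,
$$\sum_{i<k}\Big(b_i(c_i-y_i)-\tfrac12b_i^2\Big)\le\Lambda.\tag{1}$$
---

Let $\mathcal C_k$ be the set of accepted hypotheses. It is never empty, because a hypothesis with zero values attracts no stakes.

**Theorem 1** (Error of Accepted Hypotheses). With probability at least $1-2\delta/3$, the following hold for all $k\le T$.

(i) Some $g\in\mathcal C_k$ has $V_1(x_1)\ge J^*$.

(ii) Every $g\in\mathcal C_k$ and every $h$ satisfy
$$\sum_{i<k}\Big(e_h^g(x_h^i)-4D_A(a_h^i,\pi_h(x_h^i))-15\nu-2w_h^i\Big)_+^2\le184\,\Lambda\ell.$$

*Proof Sketch:* Each stake is determined before its outcome is seen. So no decoder, right or wrong, can win much against true claims. Against inflated claims, the true decoder wins at a rate given by the squared excess, and Lemma 1 limits what it loses through its own errors. Its table of $B$ cell averages is built from past data, so no union bound over such tables is needed.

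## 4 Exploration with an Unknown Decoder

---
**Algorithm 2: Optimism with Neighborhood Tests**

For $k=1,\dots,T$:

1. Compute $\mathcal C_k$ by Algorithm 1.
2. Choose $g^k=(V_h^k,\pi_h^k)_h\in\mathcal C_k$ maximizing $V_1^k(x_1)$, with a fixed rule for ties.
3. Play $\pi^k$ for one episode.
---

Theorem 1 controls residuals on past data. To pass to the distribution of the next policy, we must bound how much new territory policies can reach.

**Lemma 2** (Occupancy Envelope). There is $C_0=C_0(\kappa,d_S,d_A)$ with the following property. For every $h$ and $\eta>0$, there is a measure $m_{h,\eta}$ on $\mathcal X$ such that
$$m_{h,\eta}(\mathcal X)\le C_0\eta^{-d_A}\qquad\text{and}\qquad(\mu_h^\pi-m_{h,\eta})_+(\mathcal X)\le\eta\quad\text{for every policy }\pi.$$

**Theorem 2** (Regret). Let $L=\log(eH|\Phi|/\delta)$ and $T\ge L$. Run Algorithm 2 with the smallest dyadic $\nu\ge\max\{T^{-1/(d+2)},(L/T)^{1/(d_A+2)}\}$. With probability at least $1-\delta$,
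$$\mathrm{Reg}(T)\lesssim H\ell^{5/2}\Big(\underbrace{T^{\frac{d+1}{d+2}}}_{\text{latent control}}+\underbrace{T^{\frac{d_A+1}{d_A+2}}L^{\frac1{d_A+2}}}_{\text{unknown decoder}}\Big).$$

For $T<L$ the same bound is trivial. Up to logarithms, three quantities contribute at each step $h$.

1. **Neighborhood Radius:** Discretization costs $T\nu$.
2. **Neighborhood Occupancy:** The widths under the true decoder sum to $\sqrt{T\nu^{-d}}$.
3. **Distribution Shift:** A residual of size $t$ is detected by any action within distance of order $t$ of the prescribed one, so only $t^{-d_A}$ action cells matter. It can also be ignored on a set of mass $\nu/t$, so an envelope of mass $(t/\nu)^{d_A}$ suffices. The product is $\nu^{-d_A}$ at every scale $t$, and the resulting cost is $\sqrt{T\nu^{-d_A}\Lambda}$.

### 4.1 Sample Complexity

**Corollary 1.** For $\varepsilon\in(0,1)$, the uniform mixture of $\pi^1,\dots,\pi^T$ is $\varepsilon$-optimal with probability at least $1-\delta$ for some
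$$T=\tilde O\big((H/\varepsilon)^{d+2}+(H/\varepsilon)^{d_A+2}L\big),$$
where $\tilde O$ hides powers of $\log(eHL/\varepsilon)$.

In particular, when $L\le(H/\varepsilon)^{d_S}$, the bound has the same order as with a known decoder.

## 5 Lower Bound

**Theorem 3.** Let $d_S,d_A>0$ and $H\ge3$. Suppose that, for every $\nu\in(0,1]$, the spaces $\mathcal S$ and $\mathcal A$ contain $\nu$-separated sets of sizes at least $\nu^{-d_S}/\kappa$ and $\nu^{-d_A}/\kappa$. For integers $T,M\ge1$, set
$$\varepsilon_T=\min\Big\{1,\ \max\big\{T^{-\frac1{d+2}},\,(T^{-1}\log M)^{\frac1{d_A+2}}\big\}\Big\}.$$
There are an observation space and a class with $|\Phi|\le M$ for which the following holds. For every learner that outputs a possibly mixed policy $\hat\pi$ after $T$ episodes, some RichCLD instance with known rewards and decoders in $\Phi$ has
$$\mathbb P\big(J^*-J(\hat\pi)\ge c\,\varepsilon_T\big)\ge1/32.$$
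Here $c>0$ depends only on $(\kappa,d_S,d_A)$.

The packing condition holds for unit cubes, for instance. Thus $\Omega(\varepsilon^{-(d+2)}+\varepsilon^{-(d_A+2)}\log M)$ episodes are necessary for small $\varepsilon$ and $\delta<1/32$. Taking $\hat\pi$ to be the uniform mixture of the played policies shows that Theorem 2 is tight up to logarithms and the factor $H$.

**Remark 1** (Hölder Dynamics). Song et al. also ask about Hölder continuity. Suppose rewards and transitions have modulus $D_S^\alpha+D_A^\alpha$ with $\alpha\in(0,1]$. Since $D_S^\alpha$ and $D_A^\alpha$ are metrics, our upper and lower bounds apply with dimensions $d_S/\alpha$ and $d_A/\alpha$.

## 6 Conclusion

We have determined, up to logarithmic factors, how the sample complexity and regret of RichCLD depend on the accuracy, the number of episodes and the size of the decoder class. Neighborhood counts in representation space are enough to test value predictions at the optimal rate, without identifying the true representation.

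**Future Work.** Our lower bound does not grow with $H$, so the optimal dependence on the horizon remains open. Algorithm 2 enumerates hypotheses, and we do not know whether an oracle-efficient method attains the same rate. Lemma 2 relies on total variation and does not cover Wasserstein continuity.

## A Proof of Lemma 1

### A.1 Two Martingale Bounds

Ville's inequality states that a nonnegative supermartingale started at 1 ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. We use it in two forms.

Fix $h$ and $W$. Let $\mathcal F_i$ be the history up to and including $z_h^i$, and let
$$\xi_i=r_h^i+W(x_{h+1}^i)-Q_h^W(z_h^i).$$
Given $\mathcal F_i$, this variable is centered and lies in $[-1,1]$. For bounded $\mathcal F_i$-measurable $u_i$, Hoeffding's lemma makes $\exp\sum_{i\le k}(u_i\xi_i-u_i^2/2)$ a supermartingale. So with probability at least $1-e^{-\Lambda}$,
$$\sum_{i\le k}\big(u_i\xi_i-u_i^2/2\big)\le\Lambda\quad\text{for all }k.\tag{2}$$

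Next, let $X_i\in[0,1]$ be any adapted sequence with conditional means $\bar X_i$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le k}(\bar X_i/2-X_i)$ is a supermartingale. So with probability at least $1-e^{-\Lambda}$,
$$\sum_{i\le k}\bar X_i\le2\sum_{i\le k}X_i+2\Lambda\quad\text{for all }k.\tag{3}$$

### A.2 Total Failure of the Estimates

Index the cells of $\mathcal S_\nu\times\mathcal A_\nu$ by $j\in[B]$. Let $N_j$ be the number of episodes $i\le T$ in which $(\phi_h^*(x_h^i),a_h^i)$ visits cell $j$. Let $S_{j,n}$ be the sum of $\xi_i$ over the first $n\wedge N_j$ such visits. Put
$$Z_j=\max_{1\le n\le N_j}\big(S_{j,n}^2/n-\iota\big)_+,$$
with $Z_j=0$ if $N_j=0$.

We bound $\sum_jZ_j$ by the method of mixtures (Robbins, 1970). For deterministic $(n_j,\lambda_j)_j$, take $u_i=\lambda_j$ on the first $n_j$ visits to cell $j$, and $u_i=0$ otherwise. This gives
$$\mathbb E\prod_j\exp\big(\lambda_jS_{j,n_j}-\lambda_j^2(n_j\wedge N_j)/2\big)\le1.$$
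Average over $(n_j,\lambda_j)$, independently across cells, as follows. With probability $1-\frac1{2B}$, set $\lambda_j=0$. Otherwise draw $n_j$ uniformly from $[T]$ and $\lambda_j\sim N(0,1/n_j)$.

For $n\le N_j$, the Gaussian integral equals $2^{-1/2}\exp(S_{j,n}^2/(4n))$. Since $e^{\iota/4}=3BT$, the averaged $j$-th factor is at least
$$\max\Big\{1-\frac1{2B},\ \max_{n\le N_j}\frac{\exp(S_{j,n}^2/(4n))}{2\sqrt2\,BT}\Big\}\ge\Big(1-\frac1{2B}\Big)e^{Z_j/4}.$$
As $(1-\frac1{2B})^B\ge\frac12$, we obtain $\mathbb E\exp(\sum_jZ_j/4)\le2$. Hence $\sum_jZ_j\le4\Lambda$ with probability at least $1-2e^{-\Lambda}$.

Suppose episode $i$ visits cell $j$ after $n$ earlier visits. If $n=0$, take $o_i=0$; both inequalities of the lemma are then trivial. Otherwise take
$$o_i=\big(|S_{j,n}|/n-\sqrt{\iota/n}\big)_+.$$
The function $Q_h^W$ varies by at most $4\nu$ on a cell. So the neighborhood average is within $4\nu+w_h^i+o_i$ of $Q_h^W(z_h^i)$, which gives both inequalities.

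Finally, $(p-q)_+^2\le(p^2-q^2)_+$ for $p,q\ge0$, so $o_i^2\le Z_j/n$. Each pair $(j,n)$ occurs at most once. Therefore $\sum_io_i^2\le\ell\sum_jZ_j\le4\Lambda\ell$. ∎

## B Proof of Theorem 1

### B.1 An Optimistic Hypothesis Is Accepted

We construct a deterministic hypothesis $g^\circ$ backwards from $V_{H+1}^\circ=0$. Let $Q=Q_h^{V_{h+1}^\circ}$, and let $\bar s$ represent the cell of $\phi_h^*(x)$. Choose $\pi_h^\circ(x)$ to maximize $Q(\bar s,\cdot)$ over the representatives of $\mathcal A_\nu$, and set
$$V_h^\circ(x)=\min\big\{1,\ \nu\lceil Q(\bar s,\pi_h^\circ(x))/\nu\rceil+4\nu\big\}.$$
Then $(V_h^\circ,\pi_h^\circ)\in\mathcal G$. Because $Q$ is 2-Lipschitz,
$$\min\{1,\sup_aQ(x,a)\}\le V_h^\circ(x)\le Q(x,\pi_h^\circ(x))+7\nu.\tag{4}$$

Under any policy, the conditional expected reward from step $h$ onward is at most 1 almost surely. By backward induction and the left side of (4), it is at most $V_h^\circ(x_h)$ almost surely. Hence $V_1^\circ(x_1)\ge J^*$.

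By the right side of (4), the claims of $g^\circ$ satisfy $c_i\le Q(z_h^i)$, so $c_i-y_i\le-\xi_i$. For every $\phi$, the stake $b_i\in[0,1]$ is $\mathcal F_i$-measurable. Applying (2) with $u_i=-b_i$ gives (1) for all $k$. Over all $h$ and $\phi$, the failure probability is at most $H|\Phi|e^{-\Lambda}$.

### B.2 Accepted Hypotheses Have Small Error

For each $h$ there are at most $G$ choices of $V_{h+1}$ and $G^2$ choices of $(V_h,\pi_h,V_{h+1})$. Apply Lemma 1 to each of the former. To each of the latter, apply (2) with $u_i=b_i/2$, where $b_i$ is the stake of $\phi_h^*$. Outside an event of probability $3HG^2e^{-\Lambda}$, all these choices and all $k$ satisfy
$$\sum_io_i^2\le4\Lambda\ell,\qquad\sum_{i<k}b_i\xi_i\le\tfrac14\sum_{i<k}b_i^2+2\Lambda.$$

Let $g\in\mathcal C_k$ and $Q_i=Q_h^{V_{h+1}}(z_h^i)$. Sums below run over $i<k$. Since $y_i=Q_i+\xi_i$, test (1) for $\phi_h^*$ gives
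$$\sum b_i(c_i-Q_i)\le3\Lambda+\tfrac34\sum b_i^2.$$
If $b_i>0$, the lower inequality of Lemma 1 gives $c_i-Q_i\ge b_i-o_i$. So in all cases
$$b_i(c_i-Q_i)\ge b_i^2-b_io_i\ge\tfrac78b_i^2-2o_i^2.$$
It follows that $\sum b_i^2\le24\Lambda+16\sum o_i^2\le88\Lambda\ell$.

Terms of (ii) with $w_h^i=\infty$ vanish. For the others, the upper inequality of Lemma 1 and the Lipschitz property give
$$b_i+o_i\ge c_i-Q_i-8\nu-2w_h^i\ge e_h^g(x_h^i)-4D_A(a_h^i,\pi_h(x_h^i))-15\nu-2w_h^i.$$
The sum in (ii) is therefore at most $2\sum b_i^2+2\sum o_i^2\le184\Lambda\ell$.

The total failure probability is at most $4HG^2e^{-\Lambda}\le2\delta/3$. ∎

## C Proof of Lemma 2

For $j\ge0$ let $\theta_j=1/((j+1)(j+2))$, so that $\sum_j\theta_j=1$. Define $\rho\in(0,1)$ and $C_0$ by
$$2\kappa4^{d_A}\rho\sum_{j\ge0}2^{-j}\theta_j^{-d_A}=\tfrac12,\qquad C_0=2\kappa^2\rho^{-d},\tag{5}$$
and put $\rho_j=2^{-j}\rho$.

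We use induction on $h$, for all $\eta$ simultaneously. For $\eta\ge1$ the zero measure works. For $h=1$ and $\eta<1$, take the point mass at $x_1$. Now assume the claim at step $h$, fix $\eta<1$, and choose $q\ge0$ with $\rho_q\le\eta/2$.

**Chaining the kernel.** Let $[s]$ be the representative of $s$ in $\mathcal S_\rho$. Let $R_j$ be the set of representatives of $\mathcal A_{\rho_j}$, and let $[a]_j\in R_j$ represent $a$. Define nonnegative kernels
$$\Delta_0(s,u)=\big(P_h(s,u)-P_h([s],u)\big)_+\quad(u\in R_0),$$
$$\Delta_j(s,u)=\big(P_h(s,u)-P_h(s,[u]_{j-1})\big)_+\quad(u\in R_j,\ j\ge1).$$
By Lipschitz continuity, each $\Delta_j(s,u)$ has mass at most $2\rho_j$.

Given $a$, set $a^{(q)}=[a]_q$ and $a^{(j-1)}=[a^{(j)}]_{j-1}$. Telescoping gives
$$P_h(s,a)\le P_h([s],a^{(0)})+\sum_{j=0}^q\Delta_j(s,a^{(j)})+\big(P_h(s,a)-P_h(s,a^{(q)})\big)_+.\tag{6}$$

Let $\eta_j=\eta\theta_j/(4\rho_j)$. With $\bar s$ ranging over the representatives of $\mathcal S_\rho$, define
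$$m_{h+1,\eta}=\sum_{\bar s}\sum_{u\in R_0}P_h(\bar s,u)+\sum_{j=0}^q\sum_{u\in R_j}\int\Delta_j(\phi_h^*(x),u)\,m_{h,\eta_j}(dx).\tag{7}$$

**Domination.** Integrate (6) against the law of $(x_h,a_h)$ under $\pi$, written as $\mu_h^\pi(dx)\,\mathbb P^\pi(da\mid x)$. The left side becomes $\mu_{h+1}^\pi$. The first term on the right is dominated by the first double sum in (7). The last term has mass at most $\rho_q$.

For the $j$-th middle term, the induction hypothesis bounds $\mu_h^\pi$ by $m_{h,\eta_j}$ plus a measure of mass at most $\eta_j$. The contribution of $m_{h,\eta_j}$ is dominated by the $j$-th term of the second double sum in (7). The remaining contribution has mass at most $2\rho_j\eta_j$. Hence
$$(\mu_{h+1}^\pi-m_{h+1,\eta})_+(\mathcal X)\le\rho_q+\sum_j2\rho_j\eta_j\le\eta.$$

**Mass.** By the induction hypothesis and (5),
$$m_{h+1,\eta}(\mathcal X)\le\kappa^2\rho^{-d}+\sum_j\kappa\rho_j^{-d_A}\cdot2\rho_j\cdot C_0\Big(\frac{4\rho_j}{\eta\theta_j}\Big)^{d_A}\le\frac{C_0}2+\frac{C_0}2\eta^{-d_A}\le C_0\eta^{-d_A}.\qquad∎$$

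## D Proof of Theorem 2 and Corollary 1

### D.1 A Potential Bound

The following is a form of the potential argument of Xie et al. (2023).

**Lemma 3.** Let $m$ be a measure of mass at most $R$. Let $\mu_1,\dots,\mu_T$ be sub-probability measures such that each $(\mu_k-m)_+$ has mass at most $\eta$. If sets $E_k$ satisfy $\sum_{i<k}\mu_i(E_k)\le\beta$ for all $k$, then
$$\sum_k\mu_k(E_k)\le T\eta+R+\sqrt{2TR(\beta+1)\ell}.$$

*Proof.* Let $p_k\in[0,1]$ be the density of $\mu_k\wedge m$ with respect to $m$, and let $F_k=\sum_{i\le k}p_i$. Then $\mu_k(E_k)\le\eta+\int_{E_k}p_k\,dm$. Pointwise, $\sum_kp_k\mathbf 1\{F_k<1\}\le1$, so the regions $\{F_k<1\}$ contribute at most $R$ in total.

By Cauchy–Schwarz, the rest is at most
$$\Big(\sum_k\int_{E_k}F_k\,dm\Big)^{1/2}\Big(\int\sum_{k:F_k\ge1}\frac{p_k^2}{F_k}\,dm\Big)^{1/2}.$$
The first factor is at most $\sqrt{T(\beta+1)}$. When $F_k\ge1$,
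$$\frac{p_k^2}{F_k}\le\frac{2p_k}{1+F_k}\le2\log\frac{1+F_k}{1+F_{k-1}}.$$
These terms telescope, so the second factor is at most $\sqrt{2R\ell}$. ∎

### D.2 Regret Analysis

The choice of $\nu$ gives $\nu\ge T^{-1/2}$ and $\Lambda\lesssim(\nu^{-d_S}+L)\ell$. Consequently,
$$B\lesssim T\nu^2,\qquad\iota\lesssim\ell,\qquad\nu^{-d_A}\Lambda\lesssim T\nu^2\ell.\tag{8}$$

Let $\mathbb E_k$ and $\mathbb P_k$ condition on the first $k-1$ episodes, and write $e_h^k=e_h^{g^k}(x_h^k)\le1$. On the event of Theorem 1, optimism and telescoping give
$$\mathrm{Reg}(T)\le\sum_k\big(V_1^k(x_1)-J(\pi^k)\big)=\sum_h\sum_k\mathbb E_k\,e_h^k.$$

Let $\mathcal T$ be the set of dyadic numbers in $[64\nu,\frac12]$. It satisfies $|\mathcal T|\le T$ and $|\mathcal T|\lesssim\ell$. We claim that
$$e_h^k\le64\nu+16(w_h^k\wedge1)+\sum_{t\in\mathcal T}2t\,\mathbf 1\{e_h^k>t,\ w_h^k\le t/8\}.\tag{9}$$
Indeed, if $e_h^k>64\nu$, pick $t\in\mathcal T$ with $t<e_h^k\le2t$. Either the indicator for $t$ equals 1, or $2t<16(w_h^k\wedge1)$.

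**Widths.** The first visit to each cell contributes 1 to $\sum_k(w_h^k\wedge1)$, and the $(n+1)$-st contributes at most $\sqrt{\iota/n}$. So this sum is at most $B+2\sqrt{\iota BT}$. By (3) and (8),
$$\sum_k\mathbb E_k(w_h^k\wedge1)\lesssim T\nu\ell.$$

**Residuals at one scale.** Fix $h$ and $t\in\mathcal T$, and let $\alpha(a)$ be the cell of $a$ in $\mathcal A_{t/16}$. On $\mathcal X\times\mathcal A_{t/16}$, define
$$\mu_k(E)=\mathbb P_k\big((x_h^k,\alpha(a_h^k))\in E,\ w_h^k\le t/8\big),\qquad E^g=\{(x,\alpha(\pi_h(x))):e_h^g(x)>t\}.$$
The conditional mean of the indicator in (9) is $\mu_k(E^{g^k})$.

Let $g\in\mathcal C_k$. Consider an episode $i<k$ with $(x_h^i,\alpha(a_h^i))\in E^g$ and $w_h^i\le t/8$. Each of the three terms subtracted in Theorem 1(ii) is then at most $t/4$, so this episode contributes at least $t^2/16$. There are therefore at most $2944\,\Lambda\ell/t^2$ such episodes.

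Apply (3) to the indicators of such episodes, for each of the at most $G^2$ deterministic sets $E^g$. We obtain, for all $k$,
$$\sum_{i<k}\mu_i(E^{g^k})\le\beta:=5890\,\Lambda\ell/t^2.$$

Now take $\eta=\nu/t$, and let $m$ be the product of $m_{h,\eta}$ with counting measure on $\mathcal A_{t/16}$. Its mass is at most
$$R=C_0(t/\nu)^{d_A}\cdot\kappa(16/t)^{d_A}\lesssim\nu^{-d_A}.$$
For every $E$, Lemma 2 gives
$$\mu_k(E)\le\mu_h^{\pi^k}\{x:(x,\alpha(\pi_h^k(x)))\in E\}\le m(E)+\eta.$$
Lemma 3 and (8) then yield
$$t\sum_k\mu_k(E^{g^k})\lesssim T\nu+\nu^{-d_A}+\ell\sqrt{T\nu^{-d_A}\Lambda}\lesssim T\nu\ell^{3/2}.$$

**Summation.** We used (3) at most $H+HTG^2$ times, which adds at most $\delta/3$ to the failure probability. Summing the conditional means of (9) over $k$ and $h$ gives $\mathrm{Reg}(T)\lesssim HT\nu\ell^{5/2}$. Since $\nu\le2\max\{T^{-1/(d+2)},(L/T)^{1/(d_A+2)}\}$, Theorem 2 follows. ∎

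For Corollary 1, the uniform mixture has suboptimality $\mathrm{Reg}(T)/T$. This is at most $\varepsilon$ once $T/\ell^{5(d+2)/2}$ exceeds a large enough constant times $(H/\varepsilon)^{d+2}+(H/\varepsilon)^{d_A+2}L$. ∎

## E Proof of Theorem 3

### E.1 Common Construction

Let $r=(2\kappa)^{-1/d_S}$. By the packing condition there are $s^+,s^-\in\mathcal S$ at distance at least $r$. Put $\sigma(s)=\min\{1,D_S(s,s^-)/r\}$.

Let $\mathcal X=\mathcal S\sqcup\{\pm1\}^M$. For $j\in[M]$, the decoder $\phi_j$ is the identity on $\mathcal S$. It sends $v\in\{\pm1\}^M$ to $s^+$ or $s^-$ according to the sign of $v_j$. Unless stated otherwise, a latent state emits itself and the true decoder is $\phi_1$.

All instances share the following structure:

- The law of $s_2$ does not depend on $(s_1,a_1)$.
- From $(s,a)$ at step 2, the next state is $s^+$ with probability $\frac12+f(s,a)$, and $s^-$ otherwise.
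- The reward is $r\sigma(s)$ at step 3 and zero at all other steps. Later transitions lead to $s^-$.

This is a RichCLD instance whenever $f$ is 1-Lipschitz and $|f|\le\frac12$. Its values are $J(\pi)=r(\frac12+\mathbb E^\pi f(s_2,a_2))$.

For $\nu\le\min\{r,\frac12\}$, take $2\nu$-separated actions $\bar a_1,\dots,\bar a_K$ with $K\ge(2\nu)^{-d_A}/\kappa$. The open balls $A_k$ of radius $\nu$ around them are disjoint. Let
$$\psi_k(a)=\tfrac14\big(\nu-D_A(a,\bar a_k)\big)_+.$$

In both constructions below, $|f|\le\nu/4$, so every suboptimality is at most $r\nu/2$. It suffices to find an instance with expected suboptimality at least $r\nu/32$. The suboptimality is then at least $r\nu/64$ with probability at least $1/32$.

### E.2 The Cost of Latent Control

Let $s_2$ be uniform on $2\nu$-separated points $\bar s_1,\dots,\bar s_n$, with $n\ge(2\nu)^{-d_S}/\kappa$. Take $\nu=c_1T^{-1/(d+2)}$, with $c_1$ small enough that $\nu\le\min\{r,\frac12\}$, $K\ge8$ and $\nu^2T\le nK$. For $\theta\in[K]^n$, set
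$$f_\theta(s,a)=\tfrac14\max_u\big(\nu-D_S(s,\bar s_u)-D_A(a,\bar a_{\theta_u})\big)_+,$$
so that $f_\theta(\bar s_u,\cdot)=\psi_{\theta_u}$.

Let $p_{u,k}$ be the probability that $\hat\pi$ plays in $A_k$ at $\bar s_u$ in step 2. Let $N_{u,k}$ count the training episodes in which this happens. The suboptimality is at least $\frac{r\nu}4(1-\frac1n\sum_up_{u,\theta_u})$.

Let $\mathbb P_\theta$ be the law of the interaction, and let $\mathbb P_{\theta,u}$ be the law when $f_\theta(\bar s_u,\cdot)$ is replaced by zero. The latter does not depend on $\theta_u$. The Bernoulli divergence from $\frac12$ to $\frac12+f$ is at most $4f^2$ for $|f|\le\frac14$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_{\theta,u}\|\mathbb P_\theta)\le\tfrac{\nu^2}4\,\mathbb E_{\theta,u}N_{u,\theta_u}.$$
Also $\sum_kp_{u,k}\le1$ and $\sum_k\mathbb E_{\theta,u}N_{u,k}\le T/n$. By the Pinsker and Jensen inequalities, the average of $\mathbb E_\theta\,p_{u,\theta_u}$ over $\theta$ is at most
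$$\frac1K+\sqrt{\frac{\nu^2T}{8nK}}\le\frac12.$$
Hence some $\theta$ has expected suboptimality at least $r\nu/8$.

If $M<(256T)^2$, then $\log M\lesssim T^{d_S/(d+2)}$, so $\varepsilon_T\lesssim T^{-1/(d+2)}$ and the proof is complete. It remains to obtain the second rate when $M\ge(256T)^2$.

### E.3 The Cost of the Decoder

Take $\nu=c_2\min\{1,(T^{-1}\log M)^{1/(d_A+2)}\}$, with $c_2$ small enough that $\nu\le\min\{r,\frac12\}$, $K\ge8$ and $4\nu^2T\le K\log M$.

In instance $(k,j)\in[K]\times[M]$, the state $s_2$ is uniform on $\{s^+,s^-\}$. The state $s^\pm$ emits a uniform vector $v\in\{\pm1\}^M$ conditioned on $v_j=\pm1$, so $\phi_2^*=\phi_j$. We set
$$f(s,a)=(2\sigma(s)-1)\psi_k(a),$$
which is 1-Lipschitz because $\nu\le r$. In every instance, the observation at step 2 is uniform on $\{\pm1\}^M$.

Let $p_k$ be the probability that $\hat\pi$ plays in $A_k$ at step 2. Playing $\bar a_k$ at $s^+$ and avoiding $A_k$ at $s^-$ earns $r(\frac12+\frac\nu8)$. Therefore
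$$J^*-J(\hat\pi)\ge r\nu\big(\tfrac18-\tfrac14p_k\big).\tag{10}$$

Let $\mathbb P_0$ be the law of the interaction when $f=0$, and let $\bar{\mathbb P}_k=\frac1M\sum_j\mathbb P_{k,j}$. We compare them by a truncated second-moment argument (cf. Ingster and Suslina, 2003).

Fix $k$. In episode $i$, let $v^i$ and $a^i$ be the observation and action at step 2, and let $\zeta_i=\pm1$ indicate $s_3=s^\pm$. Let $N_k$ count the episodes with $a^i\in A_k$, and put $n_0=\lfloor2\nu^{-2}\log M\rfloor$. Set $\gamma_i=2\psi_k(a^i)$ if fewer than $n_0$ earlier episodes played in $A_k$ at step 2, and $\gamma_i=0$ otherwise. Define
$$Y_{j,i}=\prod_{i'\le i}\big(1+\zeta_{i'}\gamma_{i'}v_j^{i'}\big),\qquad\bar Y_i=\frac1M\sum_jY_{j,i}.$$
On the event $\{N_k\le n_0\}$, we have $\bar Y_T=d\bar{\mathbb P}_k/d\mathbb P_0$.

Under $\mathbb P_0$, the process $Y_{j,i}^2/\prod_{i'\le i}(1+\gamma_{i'}^2)$ is a martingale with mean one. At most $n_0$ of the $\gamma_i$ are nonzero, and each is at most $\nu/2$. Thus
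$$\mathbb E_0Y_{j,i}^2\le(1+\nu^2/4)^{n_0}\le\sqrt M.$$

The process $\bar Y_i$ is a martingale with increments $\zeta_i\gamma_iM^{-1}\sum_jv_j^iY_{j,i-1}$. We first bound $\gamma_i^2$ by $\frac14$, and then use that the coordinates of $v^i$ are independent signs, independent of the past. This gives
$$\mathbb E_0(\bar Y_T-1)^2\le\frac1{4M^2}\sum_{i\le T}\sum_j\mathbb E_0Y_{j,i-1}^2\le\frac T{4\sqrt M}\le\frac1{1024}.$$
Together with Markov's inequality for $N_k$, we obtain
$$\mathrm{TV}(\mathbb P_0,\bar{\mathbb P}_k)=\mathbb E_0\Big(1-\frac{d\bar{\mathbb P}_k}{d\mathbb P_0}\Big)_+\le\frac{\nu^2\,\mathbb E_0N_k}{2\log M}+\frac1{32}.$$

Finally, $\sum_kp_k\le1$ and $\sum_kN_k\le T$. Hence
$$\frac1{KM}\sum_{k,j}\mathbb E_{k,j}\,p_k\le\frac1K+\frac{\nu^2T}{2K\log M}+\frac1{32}\le\frac38.$$
By (10), some instance has expected suboptimality at least $r\nu/32$. Using whichever of the two constructions has the larger $\nu$ proves the theorem. ∎
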